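# On Log-Determinant Generalization Bounds of Noisy Gradient Methods for Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization error of a learning algorithm is the gap between its loss on fresh data and its loss on the training set. For stochastic gradient Langevin dynamics (SGLD) on a non-convex objective, Li, Luo and Qiao (2020) bounded the expected gap using the squared per-example gradient norms, summed along the trajectory. This sum is the trace of an $n\times n$ Gram matrix. We show that the trace can be replaced by $\log\det(I+K)$, where $K$ is a kernel matrix computed from the training gradients of a single run. The new bound implies theirs, with a smaller constant and under weaker conditions. It can be exponentially smaller: when the gradients depend on the data through a fixed number of features, it grows polylogarithmically in the number of iterations $T$, rather than as $\sqrt T$. It also holds with high probability for the realized run, with a fast rate at small training loss, for every batch size. For full gradients, we prove that the log-determinant is optimal up to a constant for every spectrum. For mini-batches, we prove that a nonlinear term in the kernel is necessary.

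## 1 Introduction

Many learning tasks amount to minimizing $\mathbb E_{z\sim\mathcal D}[F(w,z)]$ over $w\in\mathbb R^d$, where the objective $F$ is non-convex and $\mathcal D$ is known only through an i.i.d. sample $S=(z_1,\dots,z_n)$. The output $\hat w$ is judged by a loss $\mathcal L$ with values in $[0,1]$, which need not be related to $F$. We want to bound the difference between the population loss $\mathcal L(\hat w,\mathcal D)$ and the empirical loss $\mathcal L(\hat w,S)$. Its expectation is denoted by $\mathrm{err}_{\mathrm{gen}}$.

For large models, useful bounds often have to take the training algorithm into account. We study SGLD,

$$W_t=W_{t-1}-\frac{\gamma_t}{b}\sum_{i\in B_t}\nabla F(W_{t-1},z_i)+\frac{\sigma_t}{\sqrt2}\,\xi_t,\qquad t=1,\dots,T,\tag{1}$$

where $B_t$ is a uniformly random subset of $[n]$ of size $b$ and $\xi_t\sim\mathcal N(0,I_d)$. The case $b=n$ is gradient Langevin dynamics (GLD).

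Our starting point is the main theorem of Li, Luo and Qiao (2020, Theorem 11). If $F$ is $L$-Lipschitz, $b\le n/2$ and $\gamma_t\le\sigma_t/(20L)$, it states that

$$\mathrm{err}_{\mathrm{gen}}\le\frac{8.12}{n}\sqrt{\mathbb E\sum_{t=1}^T\frac{\gamma_t^2}{\sigma_t^2}\cdot\frac1n\sum_{i=1}^n\|\nabla F(W_{t-1},z_i)\|^2}.\tag{2}$$

This bound charges every iteration in full, even an iteration that measures the same statistics of the sample as its predecessors. We prove that repeated measurements cost only logarithmically, although the algorithm chooses them adaptively.

### 1.1 Related Work

The bound (2) refines results of Mou et al. (2018) and Pensia et al. (2018). Later work replaced the gradient norm by the gradient incoherence (Negrea et al., 2019), the gradient variance (Wang et al., 2021) or the gradient discrepancy (Banerjee et al., 2022). Log-determinants appear in Dong et al. (2023), with one determinant for each iteration. All of these complexity terms are additive over iterations. Haghifam et al. (2020) discount later iterations by testing the membership of one point given all the others. Remark 7 explains why comparing neighboring datasets does not capture the effect studied here.

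The closest high-probability result is due to Luo, Luo and Li (2022). With half of the sample held out, their complexity term for SGLD has order

$$\frac1{nb}\,\mathbb E\sum_t\frac{\gamma_t^2}{\sigma_t^2}\max_i\|\nabla F(W_{t-1},z_i)\|^2.\tag{3}$$

It requires no step size condition. The accumulated Gram matrix of the gradients is the *loss path kernel* of Chen et al. (2023, 2025), who use it in Rademacher complexity bounds for gradient flow.

A different line of work gives time-independent bounds for the last iterate under weight decay or dissipativity. It includes the second part of Li et al. (2020), Farghly and Rebeschini (2021), Futami and Fujisawa (2023), and Harel et al. (2025). Those results are incomparable with ours, which assume neither property and cover every function of the trajectory.

Our proofs use several known ideas.

- Priors that see part of the sample appear in Negrea et al. (2019) and Luo et al. (2022). Ranging over many hold-out sets is also used for stable compression schemes by Bousquet et al. (2020).
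- Lazy random signs with a positive characteristic function are a tool of Littlewood–Offord theory (Halász, 1977; Kahn et al., 1995).
- The martingale for adaptively accumulated Rényi divergences is used by Feldman and Zrnic (2021).
- The moment expansion of the $\chi^2$-divergence between Gaussian mixtures is standard; see Wu and Yang (2020).
- The quantity $\log\det(I+K)$ and the method of Gaussian mixtures are familiar from bandit theory (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011).

### 1.2 Overview of Our Results

**The Resampling-Stability method and log-determinant bounds.** Define the normalized, centered gradients

$$u_{t,i}=\frac{\gamma_t}{\sigma_t}\Big(\nabla F(W_{t-1},z_i)-\frac1n\sum_{j=1}^n\nabla F(W_{t-1},z_j)\Big)$$

and the $n\times n$ matrix

$$K_{ij}=\frac1{n^2}\sum_{t=1}^Tk_b\big(\langle u_{t,i},u_{t,j}\rangle\big),\qquad k_b(y)=y+\frac{10y^2}{b(b-16y)}.\tag{4}$$

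Our main result (Theorem 5) applies to runs with $\max_{t,i}\|u_{t,i}\|\le\sqrt b/10$. It states that, with probability at least $1-\delta$,

$$\mathcal L(\hat w,\mathcal D)-\mathcal L(\hat w,S)\le\sqrt{\mathcal L(\hat w,S)\,\varepsilon}+\varepsilon,\qquad\varepsilon=O\!\left(\frac{\log\det(I+K)+\log(2/\delta)}{n}\right).$$

It also gives $|\mathrm{err}_{\mathrm{gen}}|\le5.2\sqrt{\mathbb E\log\det(I+K)/(n-1)}$. These bounds compare with earlier ones as follows.

1. The bound in expectation implies (2) for every $n\ge2$ (Corollary 6).
2. An eigenvalue $\lambda$ of $K$ costs $\log(1+\lambda)$ instead of $\lambda$. The growth in $T$ can therefore drop from polynomial to polylogarithmic (Section 3.1).
3. The high-probability bound is computed from one run, using training data only. Even after relaxing the log-determinant to the trace, its complexity term improves on (3) by a factor of order $n/b$.
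4. Every batch size is allowed, and the admissible step size is $\sqrt b$ times that in (2). The condition is checked along the run, so no Lipschitz constant is needed. GLD needs no condition at all.

If all eigenvalues of $K$ are at most one, the log-determinant and the trace agree up to a constant, and item 2 gives no gain.

**Lower bounds.** For GLD, the log-determinant is the correct complexity measure for every spectrum (Theorem 10). For SGLD, the theorem becomes false if $k_b(y)$ is replaced by $y$ (Proposition 11).

## 2 Preliminaries

**Notations.** Throughout, $n\ge2$, logarithms are natural, and $F$ is differentiable in $w$. The sequences $\gamma_t,\sigma_t>0$ are deterministic. The sample $S$, the initial point $W_0$, the batches and the noise vectors are independent. The output $\hat w$ is any fixed measurable function of $W_{\le T}=(W_0,\dots,W_T)$. We write

$$R=\mathcal L(\hat w,\mathcal D),\qquad\hat R=\mathcal L(\hat w,S),\qquad\mathrm{err}_{\mathrm{gen}}=\mathbb E[R-\hat R].$$

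Losses in $[0,C]$ are handled by rescaling. For a tensor, $\|\cdot\|$ is the Euclidean norm of its entries. The Rényi divergence of order two between densities is $D_2(P\|P')=\log\int P^2/P'$.

**Log-determinants.** Let $M,M'$ be positive semidefinite (PSD) and $c\ge1$. We use the concavity and monotonicity of $M\mapsto\log\det(I+M)$, and their consequences

$$\log\det(I+cM)\le c\log\det(I+M),\qquad\log\det(I+M+M')\le\log\det(I+M)+\operatorname{tr}M'.\tag{5}$$

We also set

$$K^{\mathrm{lin}}_{ij}=\frac1{n^2}\sum_t\langle u_{t,i},u_{t,j}\rangle,\qquad\Gamma^{\mathrm{lin}}=\log\det(I+K^{\mathrm{lin}}),\qquad\tau=\operatorname{tr}K^{\mathrm{lin}}.$$

**Definition 1 (Resampling).** A resampling of $S$ is a dataset $S'=(z_{\iota(1)},\dots,z_{\iota(n)})$, where $\iota:[n]\to[n]$ is any map. Its *change vector* $v\in\mathbb Z^n$ has entries $v_i=|\iota^{-1}(i)|-1$. In particular, $\sum_iv_i=0$.

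## 3 Resampling-Stability Method

The Bayes-Stability prior of Li et al. runs the algorithm with one point removed. We instead change a constant fraction of the points, deleting some and duplicating others. The effects of these changes can cancel along the whole trajectory, and the log-determinant controls how likely such a cancellation is.

Consider any iterative algorithm with a data-independent initialization. Suppose that $W_t$ has a positive conditional density $P_t^S$ given $W_{<t}$, and that the divergences below are finite. Both properties hold for (1).

**Definition 2 (Stability matrix).** A measurable function $A=A(S,W_{\le T})$, whose values are PSD $n\times n$ matrices or the symbol $\infty$, is a *stability matrix* if the following holds. Whenever $A\ne\infty$, every resampling $S'$ with change vector $v$ satisfies

$$\sum_{t=1}^TD_2\big(P_t^S\,\|\,P_t^{S'}\big)\le v^\top Av.$$

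Both conditional densities are evaluated at the same history $W_{<t}$.

**Theorem 3 (Resampling-Stability).** *Let $A$ be a stability matrix. Put $\Lambda=\log\det(I+A/3)$, with $\Lambda=\infty$ if $A=\infty$.*

*(a) If $\mathbb E\Lambda<\infty$, then*

$$|\mathrm{err}_{\mathrm{gen}}|\le2.6\sqrt{\frac{\mathbb E\Lambda}{n-1}}\qquad\text{and}\qquad\mathrm{err}_{\mathrm{gen}}\le4\sqrt{\frac{\mathbb ER\cdot\mathbb E\Lambda}{n-1}}.$$

*(b) For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample and the run, either $\Lambda=\infty$ or*

$$R-\hat R\le\sqrt{\hat R\,\varepsilon}+\varepsilon,\qquad\varepsilon=\frac{32\Lambda+48\log(2/\delta)}{n-1}.$$

The proof is in Appendix A.1. The simplest application is to GLD, where the divergence is exactly quadratic in $v$.

**Theorem 4.** *For GLD with arbitrary step sizes and noise levels, Theorem 3 holds with $\Gamma^{\mathrm{lin}}$ in place of $\Lambda$.*

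**Proof.** The densities $P_t^S$ and $P_t^{S'}$ are Gaussian with covariance $\frac{\sigma_t^2}2I$. Since $\sum_iv_i=0$, their means differ by $\frac{\sigma_t}n\sum_iv_iu_{t,i}$. Hence

$$D_2(P_t^S\|P_t^{S'})=\frac2{n^2}\Big\|\sum_iv_iu_{t,i}\Big\|^2.$$

Thus $2K^{\mathrm{lin}}$ is a stability matrix, and $\log\det(I+\frac23K^{\mathrm{lin}})\le\Gamma^{\mathrm{lin}}$. ∎

With mini-batches, we must compare two mixtures of $\binom nb$ Gaussians whose datasets differ in many places, and the comparison must preserve cancellations among the changes. Lemma 13 in Appendix A.2 does this and yields our main theorem.

**Theorem 5.** *Run SGLD (1) with any batch size $1\le b\le n$. Let $\Gamma=\log\det(I+K)$, with $K$ as in (4), if the run satisfies*

$$\|u_{t,i}\|\le\sqrt b/10\quad\text{for all }t\le T,\ i\le n.\tag{6}$$

*Let $\Gamma=\infty$ otherwise. Then*

$$|\mathrm{err}_{\mathrm{gen}}|\le5.2\sqrt{\frac{\mathbb E\Gamma}{n-1}}.$$

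*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$, either (6) fails or*

$$R-\hat R\le\sqrt{\hat R\,\varepsilon}+\varepsilon,\qquad\varepsilon=\frac{128\,\Gamma+48\log(2/\delta)}{n-1}.$$

*Condition (6) always holds if $F$ is $L$-Lipschitz and $\gamma_t\le\sqrt b\,\sigma_t/(20L)$.*

**Corollary 6.** *Under (6),*

$$\Gamma\le\Gamma^{\mathrm{lin}}+0.12\,\tau/b\le1.12\,\tau.$$

*Consequently, if $F$ is $L$-Lipschitz and $\gamma_t\le\sqrt b\,\sigma_t/(20L)$, then (2) holds for every $b$, with $8.12$ replaced by $5.51\sqrt{n/(n-1)}<7.8$.*

Both statements are proved in Appendix A.3.

**Remark 7 (Neighboring datasets).** Take $d=1$, $z$ uniform on $\{\pm1\}$ and $F(w,z)=-wz$. Run GLD from $0$ with $\gamma_t=\sigma_t=1$ and $T=n^3$. Flipping one data point shifts the mean of $W_T$ by $2n^2$, while its standard deviation is less than $n^{3/2}$. So the total variation distance between the outputs on neighboring datasets tends to one, and a bound through this distance is vacuous. Theorem 4 still gives $O(\sqrt{\log n/n})$ for every loss.

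**Remark 8 (Other methods).** The proofs use only that, given the past, the next iterate is a data-independent shift, plus a mini-batch average of per-example vectors, plus isotropic Gaussian noise. They therefore cover per-example clipping, noisy momentum and noisy Nesterov acceleration. In each case, $u_{t,i}$ is formed from the vectors that the method averages.

### 3.1 Examples

**Decaying spectrum.** Suppose that the eigenvalues of $K$ satisfy $\lambda_j\le\tau j^{-p}$ for some $p>1$. Then

$$\Gamma\le\int_0^\infty\log(1+\tau x^{-p})\,dx=O_p(\tau^{1/p}).$$

The trace bound has $\tau$ in place of $\tau^{1/p}$. The decay need not be known before training.

**Finitely many features.** The gain is largest when the objective depends on the data through a few features.

**Corollary 9.** *Suppose that $F(w,z)=F_0(w)+\langle\Psi(w),\psi(z)\rangle$ with $\psi(z)\in\mathbb R^r$. Then $\Gamma^{\mathrm{lin}}\le r\log(1+\tau)$. Under (6), for every batch size,*

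$$\Gamma\le\binom{r+\kappa}{r}\log(1+2\tau)+1,\qquad\kappa=\lceil\log(2+\tau)\rceil.$$

Here $F_0$ and $\Psi$ are arbitrary differentiable maps, and the loss $\mathcal L$ needs no structure. Linear networks of any depth and width with the squared objective are an example, with $r$ determined by the input and output dimensions.

Condition (6) gives $\tau\le Tb/(100n)$. So for fixed $r$ and $T$ polynomial in $n$, Theorem 5 gives $\tilde O(n^{-1/2})$. In contrast, when the normalized gradients have constant size, (2) is vacuous once $T$ exceeds a constant multiple of $n^2$.

## 4 Lower Bounds

Consider GLD with

$$F(w,z)=-\langle w,z\rangle,\qquad W_0=0,\qquad\gamma_t=\sigma_t=1,\qquad T=n,\qquad\hat w=W_T.\tag{7}$$

The nonzero eigenvalues of $K^{\mathrm{lin}}$ are then those of the empirical covariance matrix of the data. This lets us test Theorem 4 on any prescribed spectrum.

**Theorem 10.** *There is a universal constant $c>0$ with the following property. Let $n\ge2$, let $\lambda_1,\dots,\lambda_d>0$, and put $\Gamma^*=\sum_j\log(1+\lambda_j)$. For the algorithm (7),*

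$$c\sqrt{\min\{1,\Gamma^*/n\}}\ \le\ \sup_{\mathcal D,\mathcal L}\frac{\mathrm{err}_{\mathrm{gen}}}{\sqrt{\mathbb ER}}\ \le\ 6\sqrt{\min\{1,\Gamma^*/n\}}.$$

*The supremum is over distributions with covariance at most $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ in the PSD order, and over losses in $[0,1]$ with $\mathbb ER>0$.*

The upper bound follows from Theorem 4. The lower bound, proved in Appendix B, uses two constructions. Gaussian data account for $\sum_j\min\{1,\lambda_j\}$. Rare data points at geometrically spaced scales account for the rest, because each binary digit of $W_T$ reveals whether one such point was sampled. In particular, a single eigenvalue of size $4^{n+5}$ permits constant generalization error. So the log-determinant cannot be replaced by the rank, or by the effective dimension $\sum_j\lambda_j/(1+\lambda_j)$.

Mini-batch noise also reveals higher moments of the per-example gradients, which the linear kernel does not account for.

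**Proposition 11.** *For every $n\ge2$, there is an instance of SGLD with $b=1$ that satisfies the hypotheses of (2), together with an output $\hat w$ and a 0/1 loss, such that $\mathrm{err}_{\mathrm{gen}}\ge1/2$ and $\Gamma^{\mathrm{lin}}=O(\sqrt n\log n)$ on every run.*

## 5 Future Directions

We have not shown that the threshold $\sqrt b$ in (6) is optimal, nor that $k_b$ is the smallest possible kernel. A lower bound for every spectrum in the mini-batch case also remains open. Finally, we have made no empirical study. The practical size of the improvement depends on the spectrum of $K$ for trained networks, which would be worth measuring.

## A Proofs in Section 3

### A.1 Resampling-Stability Framework

The first lemma shows that random changes cancel with sufficient probability. It also shows that favoring cancellation removes few of the changes.

**Lemma 12.** *Let $X_1,\dots,X_N$ be independent and take the values $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$. Let $M$ be a PSD $N\times N$ matrix and put $Z=\mathbb Ee^{-X^\top MX/2}$. Let $\rho$ be the law of $X$ reweighted by $e^{-X^\top MX/2}/Z$, and put $r_j=\rho(X_j=1)=\rho(X_j=-1)$. Then*

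$$Z\ge\det(I+M/3)^{-1/2},\qquad r_j\le\frac16,\qquad\sum_j\Big(\frac16-r_j\Big)\le0.61\log\frac1Z.$$

**Proof.** The characteristic function of $X_j$ is $c(x)=(2+\cos x)/3\in[\frac13,1]$. We have

$$(-\log c)''(x)=\frac{1+2\cos x}{(2+\cos x)^2}\le\frac13,$$

since the inequality rearranges to $(1-\cos x)^2\ge0$. As $c(0)=1$ and $c'(0)=0$, it follows that $c(x)\ge e^{-x^2/6}$.

Let $G\sim\mathcal N(0,M)$ and $\Pi=\prod_jc(G_j)$. Since $e^{-X^\top MX/2}=\mathbb E_Ge^{\mathrm i\langle G,X\rangle}$,

$$Z=\mathbb E\,\Pi\ge\mathbb Ee^{-\|G\|^2/6}=\det(I+M/3)^{-1/2}.$$

Let $\tilde{\mathbb E}$ denote expectation under the law of $G$ reweighted by $\Pi/Z$. The same Fourier representation gives $\rho(X_j=0)=\frac23\tilde{\mathbb E}[1/c(G_j)]$. Since $\rho(X_j=0)=1-2r_j$,

$$\frac16-r_j=\frac13\,\tilde{\mathbb E}\Big[\frac1{c(G_j)}-1\Big]\ge0.$$

For $y\in[1,3]$, concavity of the logarithm gives $y-1\le\frac2{\log3}\log y$. Summing over $j$ and applying Jensen's inequality,

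$$\sum_j\Big(\frac16-r_j\Big)\le\frac2{3\log3}\,\tilde{\mathbb E}\log\frac1\Pi\le0.61\log\tilde{\mathbb E}\frac1\Pi=0.61\log\frac1Z.\qquad∎$$

**Proof of Theorem 3.** Let $\phi(w,z)$ be measurable, with $\mathbb E_{z\sim\mathcal D}e^{\phi(w,z)}\le1$ for every $w$ and $\phi\le\beta$ for some constant $\beta\ge0$. Write $\phi_i=\phi(\hat w,z_i)$ and $\bar\phi=\frac1n\sum_i\phi_i$. We first prove

$$\mathbb E\exp\Big(\frac{n-1}{12}\,\bar\phi-\frac{1+0.61\beta}2\,\Lambda\Big)\le1.\tag{8}$$

Every exponential containing $A$ or $\Lambda$ is understood to be zero when $A=\infty$.

*Step 1: one resampling.* Fix a map $\iota$, with resampled dataset $S'$ and change vector $v$. Let $O=\{i:v_i=-1\}$ be the set of deleted indices, and put $h=\exp\sum_{i\in O}\phi_i$.

Let $\mathbb E'$ denote expectation when $S\sim\mathcal D^n$ and the algorithm is run on $S'$. That run is independent of $(z_i)_{i\in O}$, so $\mathbb E'h\le1$.

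Put $d_t=D_2(P_t^S\|P_t^{S'})$ and $\ell=\prod_tP_t^S(W_t)/P_t^{S'}(W_t)$. Under the true run, each factor $e^{-d_t}P_t^S(W_t)/P_t^{S'}(W_t)$ has conditional mean one given $(S,W_{<t})$. Hence $\mathbb E[\ell\,e^{-\sum_td_t}]=1$. Also $\mathbb E[h/\ell]=\mathbb E'h$. By Definition 2 and the Cauchy–Schwarz inequality,

$$\mathbb E\big[e^{-v^\top Av/2}\sqrt h\,\big]\le\mathbb E\big[e^{-\sum_td_t/2}\sqrt h\,\big]\le\sqrt{\mathbb E[\ell\,e^{-\sum_td_t}]\;\mathbb E[h/\ell]}\le1.\tag{9}$$

*Step 2: a random resampling.* Let $N=\lfloor n/2\rfloor$. Choose $N$ disjoint ordered pairs $(i_j,i_j')$ of indices uniformly at random, and draw $X$ as in Lemma 12. These choices are independent of each other, of the sample and of the run.

If $X_j=1$, overwrite $z_{i_j}$ by $z_{i_j'}$. If $X_j=-1$, overwrite $z_{i_j'}$ by $z_{i_j}$. The change vector is $v=DX$, where the $j$-th column of $D$ is $\mathbf e_{i_j'}-\mathbf e_{i_j}$. Define

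$$\mathcal E=\mathbb E_D\mathbb E_X\exp\Big(-\frac12X^\top D^\top ADX+\frac12\sum_{i\in O}\phi_i\Big).$$

Averaging (9) gives $\mathbb E\,\mathcal E\le1$.

*Step 3: a pointwise lower bound on $\mathcal E$.* Fix a sample and a run with $A\neq\infty$, and fix the pairs. Apply Lemma 12 to $M=D^\top AD$. Jensen's inequality under $\rho$ gives

$$\begin{aligned}\log\mathbb E_X\exp(\cdots)&\ge\log Z+\frac12\sum_jr_j(\phi_{i_j}+\phi_{i_j'})\\&\ge\log Z+\frac1{12}\sum_j(\phi_{i_j}+\phi_{i_j'})-\beta\sum_j\Big(\frac16-r_j\Big)\\&\ge\frac1{12}\sum_j(\phi_{i_j}+\phi_{i_j'})-\frac{1+0.61\beta}2\log\det\Big(I+\frac13D^\top AD\Big).\end{aligned}$$

Now average over the pairs. Put $\mu=2N/(n-1)\ge1$. The last sum has mean $\mu(n-1)\bar\phi$. Moreover,

$$\mathbb E_D[DD^\top]=\mu\Big(I-\frac1n\mathbf 1\mathbf 1^\top\Big)\preceq\mu I.$$

By concavity and (5),

$$\mathbb E_D\log\det\Big(I+\frac13D^\top AD\Big)=\mathbb E_D\log\det\Big(I+\frac13A^{1/2}DD^\top A^{1/2}\Big)\le\mu\Lambda.$$

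Let $Y$ be the exponent in (8). Jensen's inequality over $D$ now gives $\mathcal E\ge e^{\mu Y}$. Therefore $\mathbb Ee^Y\le(\mathbb Ee^{\mu Y})^{1/\mu}\le1$, which is (8).

*Step 4: part (a).* By (8) and Jensen's inequality,

$$(n-1)\,\mathbb E\bar\phi\le6(1+0.61\beta)\,\mathbb E\Lambda.$$

Write $R(w)=\mathcal L(w,\mathcal D)$. For $\lambda\in\mathbb R$, Hoeffding's lemma shows that $\phi=\lambda(R(w)-\mathcal L(w,z))-\lambda^2/8$ is admissible, with $\beta=2$. Taking $\lambda=4\,\mathrm{err}_{\mathrm{gen}}$ gives $(n-1)\,\mathrm{err}_{\mathrm{gen}}^2\le6.66\,\mathbb E\Lambda$. This is the first bound.

For the second, we use

$$\phi=\lambda\big(R(w)-\mathcal L(w,z)\big)-\lambda^2R(w)/2,\qquad\lambda=\lambda(w)\ge0.\tag{10}$$

It is admissible because $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\mathcal L^2\le\mathcal L$. We may take $\beta=\frac12$. If $\mathrm{err}_{\mathrm{gen}}>0$, the constant choice $\lambda=\mathrm{err}_{\mathrm{gen}}/\mathbb ER$ gives $(n-1)\,\mathrm{err}_{\mathrm{gen}}^2\le16\,\mathbb ER\,\mathbb E\Lambda$.

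*Step 5: part (b).* For $s\ge0$, use (10) with $\lambda(w)=s/\sqrt{R(w)}$, and set $\phi=-s^2/2$ where $R(w)=0$. Then $\bar\phi=s\,\Xi-s^2/2$, where $\Xi=(R-\hat R)/\sqrt R$ if $R>0$ and $\Xi=0$ otherwise.

Average (8) over $s=|g|\sqrt{12/(n-1)}$, where $g\sim\mathcal N(0,1)$. For $x\ge0$,

$$\mathbb E_ge^{|g|x-g^2/2}\ge\mathbb E_ge^{gx-g^2/2}=2^{-1/2}e^{x^2/4}.$$

It follows that

$$\mathbb E\Big[\mathbf 1_{\{\Xi\ge0\}}\exp\Big(\frac{(n-1)\,\Xi^2}{48}-0.66\,\Lambda\Big)\Big]\le\sqrt2.$$

By Markov's inequality, with probability at least $1-\delta$, either $\Lambda=\infty$ or $R-\hat R\le\sqrt{R\varepsilon}$. The latter implies $\sqrt R\le\sqrt{\hat R}+\sqrt\varepsilon$, and hence $R-\hat R\le\sqrt{\hat R\varepsilon}+\varepsilon$. ∎

### A.2 Technical Lemma

**Lemma 13.** *Let $1\le b\le n$ and $q=b/n$. Let $a_1,\dots,a_n\in\mathbb R^d$ satisfy $\sum_ia_i=0$ and $\|a_i\|\le\alpha:=(50b)^{-1/2}$. Let $(a_i')$ be a resampling of $(a_i)$ with change vector $v$, and put $\Delta_k=\sum_iv_i\,a_i^{\otimes k}$.*

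*For a uniformly random $b$-subset $B$ of $[n]$, set $U=\sum_{i\in B}a_i$ and $U'=\sum_{i\in B}a_i'$. Let $P$ and $P'$ be the densities of $U+\xi$ and $U'+\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $B$. Then*

$$D_2(P\|P')\le6q^2\Big(\|\Delta_1\|^2+5\sum_{k\ge2}(8b)^{k-2}\|\Delta_k\|^2\Big).$$

**Proof.** Let $\varphi$ be the standard Gaussian density and let $m=\mathbb EU'=q\Delta_1$. The variance formula for sampling without replacement gives $\mathbb E\|U'-m\|^2\le b\alpha^2=0.02$. By Jensen's inequality,

$$P'(y)\ge\exp\big(\mathbb E\log\varphi(y-U')\big)\ge e^{-0.01}\varphi(y-m).\tag{11}$$

We also use the Gaussian identity

$$\int\frac{\varphi(y-x)\varphi(y-x')}{\varphi(y-m)}\,dy=e^{\langle x-m,\,x'-m\rangle}.\tag{12}$$

**Case 1: $\|m\|\ge0.075$.** For every $\omega\in\mathbb R^d$,

$$\mathbb Ee^{\langle\omega,U\rangle}\le\Big(\frac1n\sum_ie^{\langle\omega,a_i\rangle}\Big)^b\le\Big(\frac1n\sum_ie^{\langle\omega,a_i\rangle^2}\Big)^b\le\frac1n\sum_ie^{b\langle\omega,a_i\rangle^2}.\tag{13}$$

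The first step is Maclaurin's inequality. The second uses $e^x\le x+e^{x^2}$ and $\sum_ia_i=0$. The third is Jensen's inequality.

In particular, $\mathbb Ee^{\langle\omega,U\rangle}\le e^{0.02\|\omega\|^2}$. Averaging (13) over $\omega\sim\mathcal N(0,0.6I)$ also gives

$$\mathbb Ee^{0.3\|U\|^2}\le(1-0.024)^{-1/2}\le e^{0.0122}.$$

Let $\tilde U$ be an independent copy of $U$. By (11) and (12),

$$e^{D_2(P\|P')}\le e^{0.01}\,\mathbb Ee^{\langle U-m,\tilde U-m\rangle}\le e^{0.01}\,\mathbb Ee^{0.02\|U-m\|^2-\langle U-m,m\rangle}.$$

The last exponent equals $0.02\|U\|^2+1.02\|m\|^2-1.04\langle U,m\rangle$, which is at most $0.3\|U\|^2+2.02\|m\|^2$. Therefore

$$D_2(P\|P')\le0.0222+2.02\|m\|^2\le6\|m\|^2=6q^2\|\Delta_1\|^2.$$

**Case 2: $\|m\|<0.075$.** We compare the moment generating functions $\Phi(\omega)=\mathbb Ee^{\langle\omega,U\rangle}$ and $\Phi'(\omega)=\mathbb Ee^{\langle\omega,U'\rangle}$.

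*Step 1: a norm on power series.* For $f(\omega)=\sum_k\langle f_k,\omega^{\otimes k}\rangle$ with symmetric tensors $f_k$, and for $t>0$, define

$$\|f\|_t=\sum_k\|f_k\|\,t^k.$$

Symmetrization of a tensor is an orthogonal projection, so $\|fg\|_t\le\|f\|_t\|g\|_t$.

Take $f=e^{-\langle\omega,m\rangle}(\Phi'-\Phi)$, so that $k!f_k=\mathbb E(U'-m)^{\otimes k}-\mathbb E(U-m)^{\otimes k}$. Using (11) and expanding the exponential in (12),

$$D_2(P\|P')\le\int\frac{(P-P')^2}{P'}\le e^{0.01}\sum_kk!\,\|f_k\|^2\le e^{0.01}\int_0^\infty\|f\|_{\sqrt y}^2\,e^{-y}\,dy.\tag{14}$$

*Step 2: expansion in power sums.* Put $x_i=e^{\langle\omega,a_i\rangle}-1$ and $p_j=\sum_ix_i^j$. Define $x_i'$ and $p_j'$ likewise. Let $e_r$ denote the $r$-th elementary symmetric polynomial. Then

$$\Phi=\mathbb E\prod_{i\in B}(1+x_i)=\sum_{r=0}^b\pi_r\,e_r(x),\qquad\pi_r=\Pr\big[[r]\subseteq B\big]\le q^r.$$

As formal series in $s$, we have $\sum_re_r(x)s^r=e^{V(s)}$, where $V(s)=\sum_{j\ge1}(-1)^{j-1}p_js^j/j$. Let $V'$ be the same series formed from the $p_j'$. Define $H_l$ by

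$$\sum_{l\ge0}H_ls^l=\int_0^1e^{(1-\vartheta)V(s)+\vartheta V'(s)}\,d\vartheta.$$

Then $e^{V'}-e^V=(V'-V)\sum_lH_ls^l$. Comparing coefficients gives the finite expansion

$$\Phi'-\Phi=\sum_{\substack{j\ge1,\ l\ge0\\j+l\le b}}\pi_{j+l}\,\frac{(-1)^{j-1}}j\,(p_j'-p_j)\,H_l.$$

Consequently,

$$\|f\|_t\le e^{\|m\|t}\Big(\sum_{j=1}^b\frac{q^j}j\|p_j'-p_j\|_t\Big)\Big(\sum_{l=0}^bq^l\|H_l\|_t\Big).\tag{15}$$

*Step 3: the first sum in (15).* Write $(e^y-1)^j=\sum_kc_{k,j}y^k$. The coefficients $c_{k,j}$ are nonnegative and vanish for $j>k$. We have

$$p_j'-p_j=\sum_iv_ix_i^j=\sum_kc_{k,j}\langle\Delta_k,\omega^{\otimes k}\rangle.$$

Put $J_k=\min\{k,b\}$. For $1\le j\le J_k$, we have $q^j/j\le\frac q{J_k}\binom{J_k}j$. The binomial theorem gives $\sum_j\binom{J_k}jc_{k,j}=J_k^k/k!$. Hence

$$\sum_{j=1}^b\frac{q^j}j\|p_j'-p_j\|_t\le q\sum_{k\ge1}\frac{J_k^{k-1}}{k!}\|\Delta_k\|\,t^k.\tag{16}$$

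*Step 4: the second sum in (15).* Put $h=\alpha t$ and $\eta=e^h-1$. For $j\ge2$, both $\|p_j\|_t$ and $\|p_j'\|_t$ are at most $n\eta^j$. The linear parts of $p_1$ and $p_1'$ are $0$ and $\langle\omega,m\rangle/q$. So both $\|p_1\|_t$ and $\|p_1'\|_t$ are at most $\|m\|t/q+n(\eta-h)$.

These bounds pass to convex combinations. By submultiplicativity, for $0<s<1/\eta$,

$$\sum_l\|H_l\|_t\,s^l\le e^{s\|m\|t/q-nsh}(1-s\eta)^{-n}.$$

Take $s=q\theta$, where $0<\theta\le1$ and $\theta\eta<1$. Since $1-q\theta\eta\ge(1-\theta\eta)^q$,

$$\sum_{l=0}^bq^l\|H_l\|_t\le\theta^{-b}\sum_l\|H_l\|_t(q\theta)^l\le e^{\|m\|t}\left[\frac{e^{-\theta h}}{\theta(1-\theta\eta)}\right]^b.$$

We can choose $\theta$ so that the bracket is at most $e^{4h^2}$.

- If $h\le\frac12$, take $\theta=1$. The logarithm of the bracket is $(\eta-h)+\sum_{j\ge2}\eta^j/j$. This is a power series in $h$ with nonnegative coefficients and no terms of degree below two. Its value at $h=\frac12$ is $-\frac12-\log(2-\sqrt e)<1$. So it is at most $4h^2$.
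- If $h>\frac12$, take $\theta=1/(2\eta)<1$. The bracket is at most $4\eta$. The inequality $\log(4\eta)\le4h^2$ holds at $h=\frac12$. It persists for larger $h$, because the left side has derivative $e^h/(e^h-1)<3<8h$.

Since $4bh^2=0.08t^2$, we conclude that

$$\sum_{l=0}^bq^l\|H_l\|_t\le e^{\|m\|t+0.08t^2}.\tag{17}$$

*Step 5: conclusion.* In the present case, $4\|m\|t+0.16t^2\le0.3t+0.16t^2\le\frac14+\frac{t^2}4$. Combine (15)–(17), and use $(\sum_{k\ge1}y_k)^2\le\sum_{k\ge1}2^ky_k^2$:

$$\|f\|_t^2\le e^{1/4+t^2/4}\,q^2\sum_{k\ge1}2^k\frac{J_k^{2k-2}}{(k!)^2}\|\Delta_k\|^2t^{2k}.$$

Substitute this into (14). Since $\int_0^\infty y^ke^{-3y/4}dy=k!\,(4/3)^{k+1}$ and $e^{0.26}<1.3$,

$$D_2(P\|P')\le q^2\sum_{k\ge1}C_k\|\Delta_k\|^2,\qquad C_k=1.3\cdot\frac43\Big(\frac83\Big)^k\frac{J_k^{2k-2}}{k!}.$$

We have $C_1<6$. For $k\ge2$, use $J_k^{2k-2}\le k^kb^{k-2}$ and $k^k/k!\le2e^{k-2}$. These give $C_k\le25(8eb/3)^{k-2}\le30(8b)^{k-2}$, which proves the lemma. ∎

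### A.3 Main Theorem

**Proof of Theorem 5.** Fix a sample and a run satisfying (6), a step $t$, and a resampling with change vector $v$. Put $a_i=-\sqrt2\,u_{t,i}/b$. Then $\sum_ia_i=0$ and $\|a_i\|^2\le1/(50b)$.

The affine map

$$w\mapsto\frac{\sqrt2}{\sigma_t}\Big(w-W_{t-1}+\frac{\gamma_t}n\sum_j\nabla F(W_{t-1},z_j)\Big)$$

sends $P_t^S$ and $P_t^{S'}$ to the laws $P$ and $P'$ of Lemma 13, and it preserves $D_2$.

Write $y_{ij}=\langle u_{t,i},u_{t,j}\rangle$. Then $\|\Delta_k\|^2=\sum_{i,j}v_iv_j(2y_{ij}/b^2)^k$. Since $|16y_{ij}/b|\le0.16$, the series in Lemma 13 can be summed entrywise:

$$D_2(P_t^S\|P_t^{S'})\le\frac{12}{n^2}\sum_{i,j}v_iv_j\Big(y_{ij}+\frac{10}{b^2}\sum_{k\ge2}\Big(\frac{16}b\Big)^{k-2}y_{ij}^k\Big)=\frac{12}{n^2}\sum_{i,j}v_iv_j\,k_b(y_{ij}).$$

Each matrix $(y_{ij}^k)$ is a Gram matrix, so $K$ is PSD. Summing over $t$ shows that $A=12K$ is a stability matrix, where we set $A=\infty$ when (6) fails. By (5), $\Lambda=\log\det(I+4K)\le4\Gamma$. Both bounds now follow from Theorem 3.

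Finally, if $F$ is $L$-Lipschitz, then $\|u_{t,i}\|\le2L\gamma_t/\sigma_t$. This gives the last assertion. ∎

**Proof of Corollary 6.** For $0\le y\le b/100$, we have $k_b(y)-y\le0.1y/(0.84b)\le0.12y/b$. So the PSD matrix $K-K^{\mathrm{lin}}$ has trace at most $0.12\tau/b$, and (5) gives the first claim.

Centering does not increase a second moment, so

$$\tau\le\frac1n\sum_t\frac{\gamma_t^2}{\sigma_t^2}\cdot\frac1n\sum_i\|\nabla F(W_{t-1},z_i)\|^2.$$

The second claim follows from Theorem 5 and $5.2\sqrt{1.12}<5.51$. ∎

**Proof of Corollary 9.** Put $\psi_i=\psi(z_i)-\frac1n\sum_j\psi(z_j)$. For each $t$, the vector $u_{t,i}$ is the image of $\psi_i$ under a linear map that does not depend on $i$. Hence $K^{\mathrm{lin}}$ has rank at most $r$, which gives the first claim.

Split $K=K_1+K_2$, where $K_1$ collects the terms of degree at most $\kappa$ in the power series of $k_b$. Both matrices are PSD. Every column of $K_1$ has the form $(p(\psi_i))_{i\le n}$ for a polynomial $p$ of degree at most $\kappa$ in $r$ variables. Thus $\operatorname{rank}K_1\le\binom{r+\kappa}r$. Also $\operatorname{tr}K_1\le2\tau$.

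For $0\le y\le b/100$ and $k\ge2$, the term of degree $k$ in $k_b(y)$ is at most $0.1\cdot0.16^{k-2}y$. Therefore

$$\operatorname{tr}K_2\le0.12\cdot0.16^{\kappa-1}\tau\le e^{-\kappa}\tau\le1.$$

The second claim follows from (5). ∎

## B Proofs in Section 4

**Proof of Theorem 10.** For the algorithm (7), $W_T=\sum_iz_i+\sqrt{n/2}\,\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $S$.

*Upper bound.* Let $\hat\Sigma$ be the empirical covariance matrix. Then $\Gamma^{\mathrm{lin}}=\log\det(I+\hat\Sigma)$, and concavity gives $\mathbb E\Gamma^{\mathrm{lin}}\le\Gamma^*$. The upper bound follows from Theorem 4, from $n-1\ge n/2$, and from $\mathrm{err}_{\mathrm{gen}}\le\mathbb ER\le\sqrt{\mathbb ER}$.

*Lower bound.* Put $N_1=\sum_j\min\{1,\lambda_j\}$. Let $N_2$ be the size of the set

$$\mathcal I=\{(j,k):k\in\mathbb Z,\ k\ge5,\ 4^k\le\lambda_j\}.$$

If the index $j$ occurs $m_j$ times in $\mathcal I$, then $\lambda_j<4^{m_j+5}$. Hence $\log(1+\lambda_j)\le7(\min\{1,\lambda_j\}+m_j)$, and so $\max\{N_1,N_2\}\ge\Gamma^*/14$. It suffices to prove the lower bound with $N_1$, and then with $N_2$, in place of $\Gamma^*$.

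*Construction for $N_1$.* Let $\mathcal D=\mathcal N(0,\operatorname{diag}(\lambda_j))$. Denoting coordinates by superscripts, put

$$x_j(z)=\frac{z^{(j)}}{\sqrt{\lambda_j}},\qquad y_j(w)=\frac{w^{(j)}}{\sqrt{n(\lambda_j+\frac12)}},\qquad\rho_j=\sqrt{\frac{\lambda_j}{n(\lambda_j+\frac12)}}.$$

Let $\mathcal L(w,z)$ be the indicator that $\sum_j\rho_jy_j(w)x_j(z)<0$. By symmetry, $R=\frac12$ almost surely.

The pairs $(x_j(z_1),y_j(W_T))$ are independent over $j$. Each is a pair of jointly Gaussian standard variables with correlation $\rho_j$. Put $Q=\sum_j\rho_j^2y_j(W_T)^2$. Given $W_T$, the statistic $\sum_j\rho_jy_j(W_T)x_j(z_1)$ is Gaussian with mean $Q$ and variance at most $Q$. With $g$ an independent standard Gaussian,

$$\mathrm{err}_{\mathrm{gen}}\ge\Pr\big[0\le g\le\sqrt Q\big]\ge\tfrac13\,\mathbb E\min\{1,\sqrt Q\}.$$

We have $\mathbb EQ\ge2N_1/(3n)$ and $\mathbb EQ^2\le3(\mathbb EQ)^2$. The Paley–Zygmund inequality gives $\Pr[Q\ge\mathbb EQ/2]\ge\frac1{12}$. Therefore

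$$\mathrm{err}_{\mathrm{gen}}\ge\frac1{36}\sqrt{\min\{1,N_1/(3n)\}}.$$

*Construction for $N_2$.* Assume that $N_2\ge1$, and keep $\min\{N_2,n\}$ elements of $\mathcal I$. For each kept pair $(j,k)$, give mass $1/(20n)$ to the atom $\sqrt n\,2^k\mathbf e_j$. These atoms have total mass $\mu=\min\{N_2,n\}/(20n)$. Put the remaining mass at the origin. The second moment matrix is diagonal, and its $j$-th entry is at most $\frac1{20}\cdot\frac43\lambda_j\le\lambda_j$.

At the atom $(j,k)$, let the loss be $1$ if the integer nearest to $w^{(j)}/(\sqrt n\,2^k)$ is even, and $0$ otherwise. At every other point, let the loss be $0$. If $n_{j,l}$ is the number of copies of the atom $(j,l)$ in $S$, then

$$\frac{W_T^{(j)}}{\sqrt n\,2^k}=\sum_{l>k}n_{j,l}2^{l-k}+\Big(\sum_{l\le k}n_{j,l}2^{l-k}+\frac{\xi^{(j)}}{2^k\sqrt2}\Big).$$

The first sum is an even integer. The term in parentheses has expected absolute value at most $\frac2{20}+\frac1{32\sqrt2}<\frac18$. By Markov's inequality, its absolute value is below $\frac12$ with probability at least $\frac34$. Hence $\frac34\mu\le\mathbb ER\le\mu$.

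Now condition on $z_1$ being the atom $(j,k)$. This point contributes exactly $1$, and the other $n-1$ points obey the same estimate. So the nearest integer is odd with probability at least $\frac34$, and $\mathbb E\hat R\le\mu/4$. We conclude that

$$\frac{\mathrm{err}_{\mathrm{gen}}}{\sqrt{\mathbb ER}}\ge\frac{\sqrt\mu}2=\frac12\sqrt{\frac{\min\{1,N_2/n\}}{20}}.\qquad∎$$

**Proof of Proposition 11.** Let $d=\lceil8\sqrt n\rceil+1$ and $p=\binom d2\ge32n$. Let $z$ be uniform on $\{\pm1\}^d$, and let $F(w,z)=-\langle w,z\rangle$, so that $L=\sqrt d$. Take

$$b=1,\qquad\gamma_t=1,\qquad\sigma_t=20\sqrt d,\qquad T=np(1+200d)^2.$$

The hypotheses of (2) hold. The matrix $K^{\mathrm{lin}}$ has rank at most $d$ and trace at most $T$. Hence $\Gamma^{\mathrm{lin}}\le d\log(1+T)=O(\sqrt n\log n)$.

Put $\psi(z)=(z^{(k)}z^{(l)})_{k<l}\in\mathbb R^p$. Under $\mathcal D$, this vector has mean zero, identity covariance and squared norm $p$. Define the output and the loss by

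$$\hat w=\frac1T\sum_t\psi(W_t-W_{t-1}),\qquad\mathcal L(\hat w,z)=\mathbf 1\Big[\langle\hat w,\psi(z)\rangle<\frac p{2n}\Big].$$

Given $S$, the summands of $\hat w$ are i.i.d. with mean $\bar\psi=\frac1n\sum_i\psi(z_i)$. Each of their coordinates has second moment $(1+200d)^2$. So for every $z\in\{\pm1\}^d$, the variable $\langle\hat w-\bar\psi,\psi(z)\rangle$ has conditional mean zero and conditional second moment at most $p^2(1+200d)^2/T=p/n$.

For a fresh point $z$, we have $\mathbb E\langle\bar\psi,\psi(z)\rangle^2=p/n$. For a training point, we have $\mathbb E(\langle\bar\psi,\psi(z_1)\rangle-p/n)^2\le p/n$. Thus both $\langle\hat w,\psi(z)\rangle$ and $\langle\hat w,\psi(z_1)\rangle-p/n$ have second moment at most $2p/n$.

By Chebyshev's inequality, each has absolute value at least $p/(2n)$ with probability at most $8n/p\le\frac14$. Hence $\mathbb ER\ge\frac34$ and $\mathbb E\hat R\le\frac14$, so $\mathrm{err}_{\mathrm{gen}}\ge\frac12$. ∎
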